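# The price of placing points online on a high-dimensional sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Points are placed one at a time on the unit sphere of $\mathbb R^m$, and every initial segment is compared with the best configuration of the same size. We consider increasing convex pair potentials $h$ of the inner product that are smooth near $0$, with $h'(0),h''(0)>0$. For $N\le m$, we prove that the smallest energy gap that can be guaranteed at all steps $n\le N$ is $(c_h+o(1))\sqrt N$, where $c_h=\sqrt{2h'(0)h''(0)}/(3\pi)$. For guarantees proportional to $\sqrt n$ at each large step $n\le m$, the optimal constant as $m\to\infty$ is $2c_h$. In this range the Fekete problem therefore has the sharp online ratio $\exp(-(\frac{\sqrt2}{3\pi}+o(1))\sqrt n)$. For $m<N\le2m$, the optimal gap has order $\sqrt N+N-m$ in the Fekete problem, and in the Thomson and Fejes Tóth problems with exponent below $2$.

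**Keywords:** online distribution; sphere; lower bound; Fekete problem; Thomson problem

**Mathematics Subject Classification:** 90C26, 68W27, 31C20

## 1. Introduction

Well-spread points on a sphere are used as integration nodes and as training points. Their number is often decided only while they are being generated, so each initial segment of the list should be nearly optimal. Wang and Cen [1] recently gave approximation guarantees for online versions of several classical problems of this kind in high dimension. We determine how far their energy guarantees can be improved when the number of points is at most the dimension.

### 1.1. Background and classical problems

For $x_1,\dots,x_n\in\mathbb R^m$, consider

$$(\mathrm S_n)\qquad \max\ f_n(x_1,\dots,x_n):=-\sum_{1\le i<j\le n}h(x_i^Tx_j)\qquad\text{s.t. }\|x_1\|=\dots=\|x_n\|=1 .$$

We impose two conditions on the potential $h$.

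1. It is finite, increasing and convex on $[-1,1)$, and $h(1)=\lim_{t\uparrow1}h(t)\le+\infty$.
2. It is of class $C^3$ near $0$, with $h'(0)>0$ and $h''(0)>0$.

Since $\|x_i-x_j\|^2=2-2x_i^Tx_j$, this covers the three energy problems of [1].

(i) The potential $h(t)=-\frac12\ln(2-2t)$ gives $f_n=\ln F_n$, where $F_n=\prod_{i<j}\|x_i-x_j\|$ is the objective of the Fekete problem $(\mathrm F_n)$.

(ii) The potential $h(t)=(2-2t)^{-p/2}$, $p>0$, gives the Thomson problem $(\mathrm H_n)$, with objective $H_n=-\sum_{i<j}\|x_i-x_j\|^{-p}$.

(iii) The potential $h(t)=-(2-2t)^{q/2}$, $0<q<2$, gives the Fejes Tóth problem $(\mathrm F_{n,q})$, with objective $F_{n,q}=\sum_{i<j}\|x_i-x_j\|^q$.

The Tammes objective is not a sum over pairs, and we do not treat it.

A deterministic online algorithm that is not told when it will be stopped is simply a list $x_1,x_2,\dots$ of unit vectors. Writing $v(\cdot)$ for the optimal value, we define its *regret* at step $n$ and the optimal regret up to step $N$ by

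$$R_n=v(\mathrm S_n)-f_n(x_1,\dots,x_n),\qquad \mathcal R(N,m)=\min_{x_1,\dots,x_N}\ \max_{n\le N}R_n .$$

We put $R_0=R_1=0$. For the Fekete problem, the approximation ratio at step $n$ is $e^{-R_n}$.

### 1.2. Related work

The sampling algorithm of Wang and Cen [1] has a guarantee for $n$ up to an exponential in $m$. For the Fekete problem the guaranteed ratio is $c_0^{n(n-1)/2}$ with $c_0<1/\sqrt2$, which is a regret bound of order $n^2$. Their paper gives no lower bound valid for all online algorithms.

Such lower bounds are known for minimum-distance objectives, from de Bruijn and Erdős [2] on the circle to Chen, Li and Li [3] in polytopes. Bell and Potapov [4] studied the online gap ratio on the two-dimensional sphere.

For energies, the closest work concerns greedy sequences, both on the circle [5, 6] and on higher-dimensional spheres [7, 8]. There the dimension is fixed and $n\to\infty$. For $n\le m+1$ the offline optimum is the regular simplex (see [9]), and the greedy rule has regret linear in $n$, as we explain in Section 2. We know of no earlier sublinear upper bound or unbounded general lower bound in this range.

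Our proofs use several classical ideas. The conflict between small running sums and a flat spectrum is familiar from Justesen's work on DC-free codes [10]. We diagonalize the second-difference matrix as in the discrete Wirtinger inequalities [11]. Our construction uses screw lines in the sense of von Neumann and Schoenberg [12], with a spectrum of water-filling type. Section 4 uses the frame potential [13].

### 1.3. Our contribution and organization

Put

$$a=\frac{h'(0)}2,\qquad b=\frac{h''(0)}4,\qquad \kappa=\frac8{9\pi^2},\qquad c_h=\sqrt{2\kappa ab}=\frac{\sqrt{2h'(0)h''(0)}}{3\pi}.$$

Our main result (Theorem 3.4) is that

$$\mathcal R(N,m)=(c_h+o(1))\sqrt N\qquad(m\ge N,\ N\to\infty),$$

and that $2c_h$ is the optimal constant for guarantees proportional to $\sqrt n$ in the same range. The lower bounds hold for every algorithm, including randomized ones, and the upper bounds come from an explicit deterministic construction. More generally, Theorem 3.3 determines the optimal multiple of any positive continuous regret profile. Theorem 4.1 shows that the restriction on the dimension cannot be dropped.

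Section 2 proves the inequality behind the lower bounds. Section 3 gives the algorithm, the main theorems and the ratios for the classical problems. Section 4 treats $N>m$, and Section 5 concludes.

The letter $C$ denotes positive constants depending only on $h$, and $t_+=\max\{t,0\}$. We write $\|\cdot\|_F$ for the Frobenius norm, and $x^Ty$ for the inner product in any real Hilbert space.

## 2. Online placement and a lower bound for its regret

Define $\psi(t)=\frac12\big(h(t)-h(0)-h'(0)t\big)$. This function is convex and nonnegative, and $\psi(t)=bt^2+O(|t|^3)$ near $0$. For a list of unit vectors, let

$$s_n=\sum_{i\le n}x_i,\qquad \Psi_n=\sum_{i\ne j}\psi(x_i^Tx_j),\qquad D_n=\sum_{i\ne j}(x_i^Tx_j)^2,$$

where the last two sums run over ordered pairs in $\{1,\dots,n\}$.

**Lemma 2.1.** *Let $e(n,m)\ge0$ be the minimum of $a\|s_n\|^2+\Psi_n$ over all lists of $n$ unit vectors in $\mathbb R^m$. Then*

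$$R_n=a\|s_n\|^2+\Psi_n-e(n,m),\tag{2.1}$$

*and $e(n,m)\le C$ for $n\le m+1$.*

*Proof.* Since $\sum_{i<j}x_i^Tx_j=\frac12(\|s_n\|^2-n)$, we have

$$-f_n=\binom n2h(0)-an+a\|s_n\|^2+\Psi_n .$$

This gives (2.1). A regular simplex with $n\ge2$ vertices has $s_n=0$ and

$$\Psi_n=n(n-1)\,\psi\Big(-\frac1{n-1}\Big)=b+O(1/n).\tag{2.2}$$

The cases $n\le1$ are trivial. □

Each of the two natural strategies controls only one term of (2.1).

- Orthonormal points have $\Psi_n=0$ but $\|s_n\|^2=n$. The output of the sampling algorithm in [1] becomes orthonormal in probability when $m\to\infty$ with $n$ fixed.
- The greedy rule for problems (i)–(iii) places antipodal pairs [7, Proposition 2.1]. It has $\|s_n\|\le1$ but $\Psi_n\ge(n-1)\psi(-1)$.

Both have linear regret for $n\le m$. The next theorem shows that the two terms cannot both be small, in any dimension.

**Theorem 2.2.** *There is a constant $C_0>0$, depending only on $h$, with the following property. Let $z_0,\dots,z_L$ be vectors whose steps $y_k=z_k-z_{k-1}$ have unit length, and put $A=\frac1{L+1}\sum_{k=0}^L\|z_k\|^2$. Then*

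$$\sum_{i\ne k}\psi(y_i^Ty_k)\ \ge\ \frac{b\kappa\,(L+1)}{A+C_0}-b.\tag{2.3}$$

*Proof.* We first note that

$$\psi(t)\ge-2b\tau t-b\tau^2-C|\tau|^3\qquad(|t|\le1,\ |\tau|\le1).\tag{2.4}$$

For small $|\tau|$, the convex function $\psi(t)+2b\tau t$ has a critical point at $t=-\tau+O(\tau^2)$, so its minimum is $-b\tau^2+O(|\tau|^3)$. For the remaining $\tau$ it suffices to enlarge $C$, because $\psi\ge0$.

Put $\ell=L+1$. Let $G$ and $\Gamma$ be the Gram matrices of $(y_k)$ and $(z_k)$. Then $G=B\Gamma B^T$, where $B$ is the $L\times\ell$ difference matrix. The matrix $T=BB^T$ is tridiagonal with entries $-1,2,-1$. Its eigenvalues are

$$\lambda_j=4\sin^2\frac{\pi j}{2\ell}\in\Big[\Big(\frac{2j}\ell\Big)^2,\Big(\frac{\pi j}\ell\Big)^2\Big],\qquad 1\le j\le L,$$

and its orthonormal eigenvectors have entries $\sqrt{2/\ell}\,\sin(\pi jk/\ell)$.

Fix $\omega>0$. Let $P$ be the matrix with the same eigenvectors and with eigenvalues $\min\{1,\omega^2/\lambda_j\}$. Then

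$$\operatorname{tr}P^2\le\operatorname{tr}P\le\int_0^\infty\min\Big\{1,\frac{\omega^2\ell^2}{4x^2}\Big\}dx=\omega\ell,\qquad |P_{ik}|\le\frac2\ell\operatorname{tr}P\le2\omega .$$

Hence $\sum_{i,k}|P_{ik}|^3\le2\omega^2\ell$. Also $|P_{ik}|\le1$, since $0\preceq P\preceq I$. As $P\preceq\omega^2T^{-1}$ and $B^TT^{-1}B$ is an orthogonal projection,

$$\operatorname{tr}(PG)\le\omega^2\operatorname{tr}(B^TT^{-1}B\,\Gamma)\le\omega^2\operatorname{tr}\Gamma=\omega^2\ell A .$$

Apply (2.4) with $t=G_{ik}$ and $\tau=P_{ik}$, and sum over $i\ne k$. Using $G_{ii}=1$, we obtain

$$\sum_{i\ne k}\psi(G_{ik})\ge b\operatorname{tr}(2P-P^2)-2b\omega^2\ell A-C\omega^2\ell.\tag{2.5}$$

The function $\chi(x)=1-(1-x^{-2})_+^2$ is nonincreasing on $(0,\infty)$. It satisfies $\chi(x)\le\min\{1,2x^{-2}\}$ and $\int_0^\infty\chi=8/3$. Therefore

$$\operatorname{tr}(2P-P^2)=\sum_{j=1}^L\chi\Big(\frac{\sqrt{\lambda_j}}\omega\Big)\ge\int_1^\ell\chi\Big(\frac{\pi x}{\omega\ell}\Big)dx\ge\frac{8\omega\ell}{3\pi}-1-\frac{2\omega^2\ell}{\pi^2}.$$

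For a suitable $C_0$, the right side of (2.5) is thus at least

$$b\ell\Big(\frac{8\omega}{3\pi}-2\omega^2(A+C_0)\Big)-b .$$

The choice $\omega=2/(3\pi(A+C_0))$ gives (2.3). □

**Remark 2.3.** The constant $\kappa$ in (2.3) cannot be increased. This follows from Lemma 3.1 below, on letting first $L$ and then $U$ tend to infinity.

## 3. The optimal gap between the online solution and the offline optimum

We construct the path $s_0=0,s_1,s_2,\dots$ and take its steps as the points. The path is assembled in an infinite-dimensional real Hilbert space from two kinds of pieces.

A *ramp* from level $U$ to level $U'$, where $U,U'\ge0$ are integers, visits the vectors $e_1+\dots+e_k$ as $k$ moves from $U$ to $U'$. Here the $e_i$ are orthonormal, so the steps are orthonormal too. A *helix* of level $U$ is a path with unit steps on the sphere of radius $\sqrt U$. It is specified in Lemma 3.1 for all integers $U\ge U_*$, where $U_*\ge16$ is an absolute constant.

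Suppose that $x_1,\dots,x_n$ have been placed, and that a piece $z_0,\dots,z_L$ has $\|z_0\|=\|s_n\|$. To *attach* the piece, apply to its span a linear isometry that sends $z_0$ to $s_n$ and sends the orthogonal complement of $z_0$ into $\{x_1,\dots,x_n\}^\perp$. Then append the images of the steps $y_k=z_k-z_{k-1}$ to the list. When $s_n\ne0$, this gives

$$x_i^Tx_{n+k}=\frac{x_i^Ts_n}{\|s_n\|}\cdot\frac{z_0^Ty_k}{\|z_0\|}\qquad(i\le n,\ 1\le k\le L).\tag{3.1}$$

> **Algorithm 1: an online algorithm for $(\mathrm S_n)$**
>
> 1. Input integer levels $U_1,U_2,\dots\ge U_*$ and lengths $L_1,L_2,\dots$. Set $U_0=0$.
> 2. In stage $r=1,2,\dots$, do the following.
>    - (a) Attach the ramp from $U_{r-1}$ to $U_r$.
>    - (b) Attach the first $L_r$ steps of the helix of level $U_r$.
> 3. Output the points one at a time, in the coordinates given by the Gram–Schmidt process.

By step 3, $x_n\in\mathbb R^n$. The algorithm can therefore run for $m$ steps in $\mathbb R^m$. The helices are supplied by the following lemma.

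**Lemma 3.1.** *For every sufficiently large integer $U$, there are vectors $z_0,z_1,\dots$ with $\|z_k\|^2=U$ whose steps $y_k=z_k-z_{k-1}$ are unit vectors satisfying:*

*(a) $\sum_{1\le i\ne k\le L}(y_i^Ty_k)^2\le L(\kappa/U+C/U^2)$ for every $L$;*

*(b) $\sum_k(w^Ty_k)^2\le2$ for every unit vector $w$;*

*(c) $|y_i^Ty_k|\le U^{-1/4}$ for $i\ne k$, and $|z_0^Ty_k|\le U^{-1/4}\|z_0\|$ for all $k$.*

*Proof.* We use complex functions in $L^2([-\pi,\pi],d\theta/2\pi)$, with the real part of the usual inner product. For $0<\omega\le\frac12$, put

$$\gamma(\theta)=\frac{(1-\omega^2/\theta^2)_+}{(1-\omega/\pi)^2},\qquad y_k=\sqrt{\gamma(\theta)}\,e^{\mathrm ik\theta},\qquad z_k=\frac{y_k}{1-e^{-\mathrm i\theta}}.$$

The function $\gamma$ is even, has mean $1$ and is at most $2$. Thus $z_k-z_{k-1}=y_k$ is a unit vector, and $y_i^Ty_k$ is the Fourier coefficient $\hat\gamma(i-k)$.

Since $|1-e^{-\mathrm i\theta}|^{-2}=\theta^{-2}+O(1)$,

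$$\|z_k\|^2=\frac{1+O(\omega)}\pi\int_\omega^\pi\Big(\frac1{\theta^2}-\frac{\omega^2}{\theta^4}\Big)d\theta+O(1)=\frac2{3\pi\omega}+O(1).$$

The left side is independent of $k$ and continuous in $\omega$. For large $U$, it therefore equals $U$ for some $\omega=2/(3\pi U)+O(U^{-2})$.

By Parseval's identity,

$$\sum_{k\ne0}\hat\gamma(k)^2=\frac{1-8\omega/(3\pi)+O(\omega^2)}{(1-\omega/\pi)^4}-1=\frac{4\omega}{3\pi}+O(\omega^2)=\frac\kappa U+O(U^{-2}).$$

This proves (a) and the first part of (c). From $\gamma\le2$ we get $\|\sum\xi_ky_k\|^2\le2\sum\xi_k^2$ for finite real sums, and (b) is the dual form of this bound. Finally,

$$|z_0^Ty_k|\le\frac1\pi\int_\omega^\pi\frac{d\theta}{\sin(\theta/2)}\le\ln\frac\pi\omega\le U^{1/4}$$

for large $U$, which completes (c). □

The joints between pieces cost little.

**Lemma 3.2.** *Suppose that Algorithm 1 produces $x_n$ in stage $r$. Let $W_n$ be the sum of $\kappa/U+C/U^2$ over the helix steps among $x_1,\dots,x_n$, where $U$ is the level of the step and $C$ is as in Lemma 3.1(a). Then*

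$$\sqrt{D_n}\le\sqrt{W_n}+10r,\qquad |x_i^Tx_n|\le U_r^{-1/4}\le\tfrac12\quad(i<n).$$

*Proof.* For helix steps, the second bound follows from (3.1) and Lemma 3.1(c). The steps of an ascending ramp are orthogonal to all earlier points. On a descending ramp, $|z_0^Ty_k|/\|z_0\|=U_{r-1}^{-1/2}\le U_r^{-1/4}$, and (3.1) applies again.

For the first bound, consider a piece attached after step $n'$, where $0<n'<n$. The Gram matrix of $x_1,\dots,x_{n'}$ has largest eigenvalue at most $1+\sqrt{D_{n'}}$. Hence

$$\sum_{i\le n'}\frac{(x_i^Ts_{n'})^2}{\|s_{n'}\|^2}\le1+\sqrt{D_n}.$$

Ramps also satisfy Lemma 3.1(b). By (3.1), the ordered pairs formed by a step of this piece and a point placed before the piece contribute at most $4(1+\sqrt{D_n})$ to $D_n$.

Pairs within single pieces contribute at most $W_n$ in total, and there are at most $2r$ pieces. So $D_n\le W_n+8r(1+\sqrt{D_n})$. Solving this quadratic inequality gives $\sqrt{D_n}\le\sqrt{W_n}+8r+1$. □

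We can now identify the attainable regret profiles. A *step function* will mean a function on $[0,1]$ that is constant on each part of a finite partition into intervals of positive length. For a positive function $u$ and a positive continuous function $\rho$ on $[0,1]$, put

$$J_u(t)=a\,u(t)+b\kappa\int_0^t\frac{d\tau}{u(\tau)},\qquad \Lambda(\rho)=\inf_u\ \sup_{0\le t\le1}\frac{J_u(t)}{\rho(t)},$$

where the infimum is over positive step functions.

**Theorem 3.3.** *Let $\rho$ be positive and continuous on $[0,1]$, and let $m\ge N$. Then*

$$\lim_{N\to\infty}\ \min_{x_1,\dots,x_N}\ \max_{n\le N}\ \frac{R_n}{\rho(n/N)\sqrt N}=\Lambda(\rho).$$

*Proof.* Any $N$ vectors span at most $N$ dimensions, so the minimum does not depend on $m\ge N$.

*Upper bound.* Let $u$ be a positive step function, equal to $u_r$ on its $r$-th interval $I_r$. Run Algorithm 1 with $U_r=\lceil u_r\sqrt N\rceil$ and $L_r=\lceil|I_r|N\rceil$, and keep the first $N$ points.

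The ramps have $O(\sqrt N)$ steps in total. Hence, uniformly in $n\le N$, there is $t_n=n/N+o(1)$ in $[0,1]$ such that

$$\|s_n\|^2\le u(t_n)\sqrt N+1,\qquad W_n\le\Big(\kappa\int_0^{t_n}\frac{d\tau}{u(\tau)}+o(1)\Big)\sqrt N .$$

For a step on a ramp between two helices, we take $t_n$ on the side of the breakpoint where $u$ is larger.

The number of stages is bounded. Lemma 3.2 therefore gives $D_n\le W_n+O(N^{1/4})$, and shows that all inner products of distinct points are $O(N^{-1/8})$. Thus $\Psi_n\le(b+o(1))D_n$, and (2.1) yields

$$R_n\le(J_u(t_n)+o(1))\sqrt N .$$

By the continuity of $\rho$, the upper limit is at most $\Lambda(\rho)$.

*Lower bound.* Let $\lambda>0$, and suppose that for infinitely many $N$ some list satisfies $R_n\le\lambda\rho(n/N)\sqrt N$ for all $n\le N$. We show that $\Lambda(\rho)\le\lambda$.

Fix $\eta>0$ and a positive integer $K$. Take a large such $N$, and put $L=\lfloor N/K\rfloor$. For $1\le r\le K$, let $A_r$ be the mean of $\|s_n\|^2$ over $(r-1)L\le n\le rL$. Let $u$ take the value

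$$u_r=\eta+A_r/\sqrt N$$

on the $r$-th of $K$ equal subintervals of $[0,1]$. Once $\eta\sqrt N\ge C_0$, Theorem 2.2 shows that the sum of $\psi$ over ordered pairs in the block $x_{(r-1)L+1},\dots,x_{rL}$ is at least $b\kappa\sqrt N/(Ku_r)-b$.

Choose $n\in[(r-1)L,rL]$ with $\|s_n\|^2\ge A_r$. The first $r-1$ blocks are complete at this step. Since $\psi\ge0$, Lemma 2.1 gives

$$aA_r+\sum_{i<r}\Big(\frac{b\kappa\sqrt N}{Ku_i}-b\Big)\le\lambda\rho(n/N)\sqrt N+C .$$

For $t$ in the $r$-th subinterval and $N$ large, we have $|t-n/N|\le2/K$ and

$$J_u(t)\le\lambda\rho(n/N)+a\eta+\frac{b\kappa}{K\eta}+\frac{C+bK}{\sqrt N}.$$

Now take $\eta$ small, then $K$ large, and then $N$ large. Since $\rho$ is uniformly continuous and bounded away from zero, $\Lambda(\rho)\le\lambda$. □

The two constants announced in the introduction follow.

**Theorem 3.4.**

*(a) For $m\ge N$ and $N\to\infty$, we have $\mathcal R(N,m)=(c_h+o(1))\sqrt N$.*

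*(b) With inputs depending only on $h$, Algorithm 1 satisfies $R_n\le(2c_h+o(1))\sqrt n$ for all $n\le m$. The term $o(1)$ tends to zero as $n\to\infty$ and does not depend on $m$.*

*(c) Let $0<\lambda<2c_h$ and let $n_0$ be a positive integer. If $m$ is sufficiently large, every list of $m$ unit vectors in $\mathbb R^m$ has $R_n>\lambda\sqrt n$ for some $n\in[n_0,m]$.*

*Proof.* For a positive step function $u$, write $V(t)=b\kappa\int_0^td\tau/u(\tau)$.

(a) We show that $\Lambda(1)=c_h$. If $J_u\le\lambda$, then $\lambda-V\ge au$, so $(\lambda-V)V'\ge\kappa ab$ almost everywhere. Integration gives

$$\frac{\lambda^2}2\ge\lambda V(1)-\frac{V(1)^2}2\ge\kappa ab,$$

that is, $\lambda\ge c_h$. Conversely, for $\eta>0$ the function $u(t)=(c_h/a)\sqrt{1+\eta-t}$ has $J_u\equiv c_h\sqrt{1+\eta}$. It can be approximated uniformly by positive step functions.

(b) Take $\alpha=c_h/a$, $U_r=U_*+\lceil\alpha r^3\rceil$ and $L_r=6r^5$. A step $n$ in stage $r$ satisfies $n=(1+o(1))r^6$. Hence

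$$\|s_n\|^2\le(\alpha+o(1))\sqrt n,\qquad W_n\le(2\kappa/\alpha+o(1))\sqrt n .$$

Since $r=o(n^{1/4})$, Lemma 3.2 gives the same bound for $D_n$ as for $W_n$. That lemma also shows that, for each $\delta>0$, all but finitely many pairs satisfy $\psi(x_i^Tx_j)\le(b+\delta)(x_i^Tx_j)^2$. The exceptional pairs contribute a finite amount. By (2.1),

$$R_n\le\Big(a\alpha+\frac{2\kappa b}\alpha+o(1)\Big)\sqrt n=(2c_h+o(1))\sqrt n .$$

(c) Suppose that the claim fails for infinitely many $m$. For the corresponding lists and $n<n_0$,

$$R_n\le an_0^2+\Psi_{n_0}\le an_0^2+\lambda\sqrt{n_0}+C .$$

Fix $\eta\in(0,1)$ so small that $\mu:=\lambda+2\sqrt\eta<2c_h$, and put $\rho(t)=\lambda\sqrt t+\eta$. For large $m$ these lists satisfy $R_n\le\rho(n/m)\sqrt m$ for all $n\le m$. Theorem 3.3 gives $\Lambda(\rho)\le1$, so some positive step function $u$ has $J_u(t)\le\lambda\sqrt t+2\eta$.

Put $w(t)=V(t)/\sqrt t$. On $[\eta,1]$ we have $0<au\le\sqrt t\,(\mu-w)$. By the arithmetic–geometric mean inequality, almost everywhere on this interval,

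$$tw'=\sqrt t\,V'-\frac w2\ge\frac{\kappa ab}{\mu-w}+\frac{\mu-w}2-\frac\mu2\ge c_h-\frac\mu2 .$$

Thus $\mu>w(1)\ge(c_h-\mu/2)\ln(1/\eta)$, which is false for small $\eta$. □

**Remark 3.5.** Randomization does not help. The expected Gram matrix of $N$ random unit vectors is the Gram matrix of $N$ unit vectors in $\mathbb R^N$. By the convexity of $h$, this deterministic list has regret at most $\mathbb E[R_n]$ at each step. The lower bounds in Theorems 3.3 and 3.4 therefore hold for expected regret.

We now translate Theorem 3.4 into approximation ratios. In each corollary, $n\le m$ and the points are those of Theorem 3.4(b). "Optimal" is meant in the sense of Theorem 3.4(c).

**Corollary 3.6.** *For the Fekete problem, $c_h=1/(3\sqrt2\,\pi)$ and*

$$F_n(x_1,\dots,x_n)\ge\exp\Big(-\Big(\frac{\sqrt2}{3\pi}+o(1)\Big)\sqrt n\Big)\,v(\mathrm F_n),$$

*with optimal constant. The largest single ratio that can be guaranteed for all $n\le N$, where $N\le m$, is $\exp\big(-(1+o(1))\sqrt N/(3\sqrt2\,\pi)\big)$.*

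For the other two problems we divide by $|v(\mathrm S_n)|$, which is $(\frac12+o(1))|h(0)|n^2$ by the proof of Lemma 2.1.

**Corollary 3.7.** *For the Thomson problem with $p>0$, whose objective is negative, $c_h=2^{-p/2}p\sqrt{p+2}/(6\pi)$ and*

$$H_n(x_1,\dots,x_n)\ge\Big(1+\Big(\frac{2p\sqrt{p+2}}{3\pi}+o(1)\Big)n^{-3/2}\Big)v(\mathrm H_n),$$

*with optimal constant.*

**Corollary 3.8.** *For the Fejes Tóth problem with $0<q<2$, we have $c_h=2^{q/2}q\sqrt{2-q}/(6\pi)$ and*

$$F_{n,q}(x_1,\dots,x_n)\ge\Big(1-\Big(\frac{2q\sqrt{2-q}}{3\pi}+o(1)\Big)n^{-3/2}\Big)v(\mathrm F_{n,q}),$$

*with optimal constant.*

## 4. More points than dimensions

The square-root law breaks down soon after the number of points passes the dimension. We prove this under the additional condition

$$\psi(t)\ge\beta t^2\ \text{ on }[-1,1]\quad\text{for some }\beta>b/2.\tag{4.1}$$

Condition (4.1) holds for the Fekete problem, the Thomson problem with $p<2$ and the Fejes Tóth problem with $0<q<2$. Indeed, in these cases $h''(t)=4b(1-t)^{-\nu}$ with $0<\nu<3$. Taylor's formula gives

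$$\frac{\psi(t)}{t^2}\ge2b\int_0^1\frac{1-\tau}{(1+\tau)^\nu}\,d\tau>2b\int_0^1\frac{1-\tau}{(1+\tau)^3}\,d\tau=\frac b2 .$$

**Theorem 4.1.** *Assume (4.1). There are constants $C_1,C_2>0$, depending only on $h$, such that for all sufficiently large $N$ and all $m\ge N/2$,*

$$C_1\big(\sqrt N+(N-m)_+\big)\le\mathcal R(N,m)\le C_2\big(\sqrt N+(N-m)_+\big).$$

*Proof.* By Theorem 3.4(a), we may assume that $m<N\le2m$.

*Upper bound.* Take the first $m$ points of Algorithm 1 with $U_1=\lceil\sqrt m\rceil$ and $L_1=m$. They have $\|s_n\|^2=O(\sqrt m)$ and $D_m=O(\sqrt m)$, and their mutual inner products lie in $[-\frac12,\frac12]$. Continue with $x_{m+i}=-x_i$. Then

$$s_{m+i}=s_m-s_i,\qquad \Psi_{m+i}\le2i\,\psi(-1)+CD_m .$$

The upper bound follows from (2.1).

*Lower bound.* Take an optimal list and write $R=\mathcal R(N,m)$. Theorem 3.4(a) gives $R\ge\mathcal R(m,m)\ge\frac12c_h\sqrt m$ for large $m$. It therefore suffices to bound $R+C$ below by a positive multiple of $N-m$.

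Fix a small $\varepsilon>0$ and put $k=\min\{N-m,\lfloor\varepsilon m\rfloor\}$. Split $\mathbb R^m$ into $k$ orthogonal subspaces of dimension at least $\lfloor m/k\rfloor$, and inscribe a regular simplex in the unit sphere of each. These $m+k$ points sum to zero, so (2.2) gives $e(m+k,m)\le(b+C\varepsilon)k$. By (2.1) and (4.1), the online list satisfies

$$\beta D_m\le R+C,\qquad \beta D_{m+k}\le R+(b+C\varepsilon)k.\tag{4.2}$$

Let $X=\sum_{i\le m}x_ix_i^T$ and $Y=\sum_{m<i\le m+k}x_ix_i^T$. The matrix $X$ has the same spectrum as the Gram matrix of $x_1,\dots,x_m$, so $\|X-I\|_F^2=D_m$. Also $\|Y\|_F^2\ge k$. By the triangle inequality,

$$D_{m+k}=\|X+Y\|_F^2-(m+k)=k+\|X+Y-I\|_F^2\ge2k-2\sqrt{kD_m}.$$

Together with (4.2), this gives

$$(2\beta-b-C\varepsilon)k\le R+2\sqrt{\beta k(R+C)} .$$

Choose $\varepsilon$ so that the coefficient on the left is positive. Then $R+C$ is at least a positive multiple of $k$. Finally, $k\ge\varepsilon(N-m)/2$ for large $m$. □

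The lower bound of Theorem 3.4(a) consequently extends to much smaller dimensions.

**Corollary 4.2.** *Assume (4.1). There is a constant $C_3$, depending only on $h$, such that $\mathcal R(N,m)\ge(c_h-o(1))\sqrt N$ as $N\to\infty$, uniformly for $m\ge C_3\sqrt N$.*

*Proof.* The quantity $\mathcal R(N,m)$ is nondecreasing in $N$. If $m\ge N-N^{2/3}$, apply Theorem 3.4(a) to the first $\min\{N,m\}$ points. Otherwise apply Theorem 4.1 to the first $\min\{N,2m\}$ points. It gives $\mathcal R(N,m)\ge C_1\min\{N-m,m\}$, which is at least $c_h\sqrt N$ when $C_3=c_h/C_1$ and $N$ is large. □

## 5. Conclusions

When the number of points is at most the dimension, the cost of online placement comes from a trade-off between small partial sums and small inner products. We found the sharp constant $8/(9\pi^2)$ in this trade-off. It gives the optimal regret for every potential satisfying conditions 1 and 2, and sharp ratios for the Fekete, Thomson and Fejes Tóth problems. Under (4.1), we also found the order of the optimal regret for up to $2m$ points. The leading constant for general $m<N\le2m$, and the order when $N/m$ and $m$ both grow, are not determined here.
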